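\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\jh}{\hat{\jmath}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\title{An elementary proof of the eigenvalue variance bounds\\ for covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

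\begin{document}
\maketitle

{\bf Abstract.} {\it Dallaporta bounded the variances of individual eigenvalues of a random covariance matrix whose entries share four moments with a Gaussian variable. We give a short self-contained proof of these bounds, with one argument for the real and complex cases and for all parts of the spectrum. Gaussian matrices are handled by an integration by parts formula. The general case follows from a single Lindeberg replacement, which needs no prior spectral estimate on the non-Gaussian matrix. The proof also covers the smallest eigenvalues, and so makes Dallaporta's Wasserstein estimate unconditional.}

\bigskip\bigskip

Let $X$ be a real or complex $m\times n$ matrix with independent centered entries of variance $1$, and let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of the covariance matrix $S=\frac1nX^*X$. We assume that $\rho=m/n$ satisfies $1<A_1\le\rho\le A_2$ for fixed $A_1,A_2$. The empirical measure $L_{m,n}=\frac1n\sum_j\delta_{\lambda_j}$ is approximated by the Marchenko-Pastur law
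\[
d\mu(x)=\frac{\sqrt{(x-a)(b-x)}}{2\pi x}\,\ind_{[a,b]}(x)\,dx,\qquad a=(\sqrt\rho-1)^2,\quad b=(\sqrt\rho+1)^2 .
\]
Write $F$ for the distribution function of $\mu$. For real $x\in[0,n]$, define $\gamma_x\in[a,b]$ by $nF(\gamma_x)=x$, so that $\gamma_j$ is the predicted position of $\lambda_j$.

Limit theorems describe the fluctuations of $\lambda_j$ around $\gamma_j$. Their size is $\sqrt{\log n}/n$ in the bulk and $n^{-2/3}$ at the edge (see \cite{Su,TV12,Wa} and the references there). Following her work on Wigner matrices \cite{Da12}, Dallaporta \cite{Da13} proved the corresponding variance bounds for finite $n$.

To state them, let $G$ be an $m\times n$ matrix of independent standard Gaussian variables, real or complex like $X$. We assume throughout that every entry $x$ of $X$ satisfies
\begin{equation}\label{hyp}
\E\big[(\Re x)^k(\Im x)^l\big]=\E\big[(\Re G_{11})^k(\Im G_{11})^l\big]\quad(k+l\le4),\qquad \E|x|^q\le M_q\quad(q\ge1),
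\end{equation}
for fixed finite constants $M_q$. The second condition follows from the exponential decay condition $(C0)$ assumed in \cite{Da13}. Normalizing $S$ by $m$ instead of $n$ would only change the constants in the next statement.

\begin{thm}[Dallaporta]\label{thm_D}
Let $n\ge2$, $0<\eta\le\frac12$ and $K>3$.
\begin{enumerate}
\item[(i)] In the bulk $\eta n\le j\le(1-\eta)n$, one has $\Var(\lambda_j)\le C\,n^{-2}\log n$.
\item[(ii)] For $(1-\eta)n\le j\le n-K\log n$, one has $\Var(\lambda_j)\le C\,n^{-4/3}(n-j)^{-2/3}\log(n-j)$.
\item[(iii)] At the edge, $\Var(\lambda_n)\le C\,n^{-4/3}$.
\end{enumerate}
Given the $M_q$, the constant $C$ depends only on $A_1$, $A_2$ and, in (i), on $\eta$.
\end{thm}

We obtain the three bounds from one estimate. Put
\[
\jh=\min(j,n+1-j),\qquad \sigma_j=\frac{\sqrt{\log(1+\jh)}}{n^{2/3}\,\jh^{1/3}},
\]
and write $\|\cdot\|_p$ for the $L^p$ norm of a random variable.

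\begin{thm}[the whole spectrum]\label{thm_main}
For every $p\ge1$ there is a constant $C$, depending only on $p$, $A_1$, $A_2$ and the $M_q$, such that
\[
\|\lambda_j-\gamma_j\|_p\le C\sigma_j\qquad(1\le j\le n).
\]
For $n$ beyond a threshold depending on these parameters, $C$ can be taken independent of the $M_q$.
\end{thm}

Theorem \ref{thm_D} follows by taking $p=2$. Indeed $\eta n\le\jh\le n$ in (i), $2\le n-j\le\jh\le n-j+1$ in (ii), and $\jh=1$ in (iii). Theorem \ref{thm_main} also covers the indices $n-K\log n<j<n$ and the left side of the spectrum. The following consequence for the $2$-Wasserstein distance was derived in \cite{Da13} under the assumption that (ii) has a left-side analogue.

\begin{cor}\label{cor_W}
For $n\ge2$, one has $\E\big[W_2^2(L_{m,n},\mu)\big]\le C\,n^{-2}\log n$.
\end{cor}

The proof in \cite{Da13} assembles several substantial results. The complex Gaussian case uses the determinantal structure, the estimates of G\"otze and Tikhomirov \cite{GT} and Su \cite{Su} on the counting function, and the tail bounds of Ledoux and Rider \cite{LR}. The real case adds the interlacing relations of Forrester and Rains \cite{FR}. General entries require the rigidity theorem of Pillai and Yin \cite{PY} and the Four Moment Theorem of Tao, Vu and Wang \cite{TV12,Wa}. We use none of these results, and we quote no local law. From random matrix theory we take only the joint eigenvalue density of Gaussian covariance matrices and the formula for the Stieltjes transform of $\mu$.

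Many of the ideas come from earlier work. The integration by parts formula is the loop equation, as used by Johansson \cite{Jo}. Lemma \ref{lem_Q} and the covering argument in Proposition \ref{prop_edge} adapt the method of Bourgade, Mody and Pain \cite{BMP}, itself inspired by \cite{LS}. Their paper treats $\beta$-ensembles with a potential analytic on the real line, and is the closest precedent for Section \ref{sec_gauss}. A different route to logarithmic variance bounds for Gaussian $\beta$-ensembles is in \cite{NV}. Lindeberg replacement for high powers of a spectral statistic appears in work of Tao and Vu \cite{TV13} and of Knowles and Yin \cite{KY}, and we borrow the block resolvent from \cite{KY}. Comparisons that reach polynomially small probabilities were developed further in \cite{BL,EX,BLZ}. In particular \cite{BLZ} proves optimal bulk rigidity for Wigner matrices without moment matching. Smooth functions of a smoothed counting function are used in \cite{EYY}, and a cutoff inside the test function is used in \cite{TV12} to avoid small gaps.

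Two steps keep the present argument short. First, the loop equation is tested a second time, against powers of a smoothed counting function. This gives the right logarithmic factor up to the edge. Second, the test function in the replacement argument is made constant wherever the resolvent is large. Its derivatives are then bounded deterministically, so the resolvent has to be estimated only for $G$.

Section \ref{sec_gauss} treats Gaussian matrices, Section \ref{sec_general} proves Theorem \ref{thm_main}, and Section \ref{sec_W} proves Corollary \ref{cor_W}.

We write $A\lesssim B$ for $A\le CB$, where $C$ may depend on $A_1$, $A_2$, the fixed exponents in use and, outside Section \ref{sec_gauss}, the $M_q$. We write $A\asymp B$ if $A\lesssim B\lesssim A$. Because
\begin{equation}\label{crude}
\|\lambda_j\|_p\le\|\Tr S\|_p\lesssim n,
\end{equation}
we may assume that $n$ is large, and in particular that $m-n\ge3$. It suffices to prove $L^p$ bounds for even integers $p$.

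\section{Moment bounds for LUE and LOE matrices}\label{sec_gauss}

In this section $X=G$. Set $\beta=1$ in the real case (LOE) and $\beta=2$ in the complex case (LUE). On $0<\lambda_1<\dots<\lambda_n$, the eigenvalues have density proportional to
\begin{equation}\label{density}
P(\lambda)=\prod_{i<k}(\lambda_k-\lambda_i)^\beta\prod_i\lambda_i^{\beta(m-n+1)/2-1}e^{-\beta n\lambda_i/2}
\end{equation}
(see \cite[Chapter 3]{Fo}). We prove a truncated form of Theorem \ref{thm_main}. Let
\[
h=\min(1,a/2),\qquad Z_j=\min\big(h,|\lambda_j-\gamma_j|\big).
\]

\begin{thm}\label{thm_gauss}
If $X=G$, then $\|Z_j\|_p\lesssim\sigma_j$ for all $p\ge1$ and $1\le j\le n$.
\end{thm}

\subsection{Integration by parts}

For $z=t+\ii y$ with $y>0$, let $s(z)=\frac1n\sum_i(\lambda_i-z)^{-1}$ and $s_\mu(z)=\int(x-z)^{-1}d\mu(x)$. It is convenient to work with
\begin{align*}
w&=2zs+z+1-\rho=z-1-\rho+\frac2n\sum_i\frac{\lambda_i}{\lambda_i-z},\\
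r&=2zs_\mu+z+1-\rho=\sqrt{z-a}\,\sqrt{z-b}.
\end{align*}
The last equality, with principal square roots, is the classical formula for $s_\mu$. Both $w$ and $r$ have positive imaginary part, and
\begin{equation}\label{imw}
\frac{\Im w}{y}=1+\frac2n\sum_i\frac{\lambda_i}{|\lambda_i-z|^2}\ \ge\ \max\big(|w'|,|w'-1|\big).
\end{equation}
Put
\[
Q=w^2-r^2=4z\big(zs^2+(z+1-\rho)s+1\big),\qquad \eps=\frac{|z|}{ny}.
\]
Let $\Lambda=\min(|w-r|,|w+r|)$ and $B=\max(|w|,|r|)$. Then $B\Lambda\le|Q|$, $B\le|r|+\Lambda$ and $\Im w\le\Lambda+\Im r$. Hence
\begin{equation}\label{stab}
\max(|w|,|r|)\,\Im w\le2|Q|+|r|\Im r .
\end{equation}

Write $\partial_i=\partial/\partial\lambda_i$. For every bounded smooth $f(\lambda)$ with bounded gradient, the loop equation reads
\begin{equation}\label{loop}
\E\Big[\frac{nQ}{4z}\,f\Big]=\Big(\frac12-\frac1\beta\Big)\E\big[(w'-1)f\big]+\frac2{\beta n}\,\E\sum_i\frac{\lambda_i\,\partial_if}{\lambda_i-z}.
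\end{equation}
To prove it, let $v_i=\lambda_i/(\lambda_i-z)$. Since $P$ vanishes on the boundary of its domain, $\int\sum_i\partial_i(v_ifP)=0$. We have
\begin{gather*}
\sum_i\partial_iv_i=-nzs',\qquad \sum_i\frac{v_i}{\lambda_i}=ns,\qquad \sum_iv_i=n(1+zs),\\
\sum_{i<k}\frac{v_i-v_k}{\lambda_i-\lambda_k}=-\frac z2\big(n^2s^2-ns'\big).
\end{gather*}
Therefore $P^{-1}\sum_i\partial_i(v_iP)=-\frac{\beta n^2}{8z}Q+\big(\frac\beta2-1\big)n(zs)'$. As $2(zs)'=w'-1$, this is \eqref{loop}.

\begin{lem}\label{lem_Q}
For every $z$ in the upper half-plane, $\|Q\|_p\lesssim\eps^2+\eps\sqrt{|r|\Im r}$.
\end{lem}

\begin{proof}
Take $f=\overline Q\,|Q|^{p-2}$ in \eqref{loop}. Then $|\partial_if|\le2(p-1)|Q|^{p-2}|w||\partial_iw|$. Since $\partial_iw=-\frac{2z}{n}(\lambda_i-z)^{-2}$, \eqref{imw} gives
\[
\sum_i\frac{\lambda_i|\partial_iw|}{|\lambda_i-z|}\le\frac{|z|\Im w}{y^2}.
\]
With $U=\sqrt{|w|\Im w}\ge\Im w$, we obtain
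\[
\E|Q|^p\lesssim\eps\,\E\big[U|Q|^{p-1}\big]+\eps^2\,\E\big[U^2|Q|^{p-2}\big].
\]
H\"older's inequality yields $\|Q\|_p\lesssim\eps\|U\|_p$. By \eqref{stab}, $\|Q\|_p^2\lesssim\eps^2\big(\|Q\|_p+|r|\Im r\big)$, and the lemma follows.
\end{proof}

\subsection{Inside the spectrum}

Let $\Ncal_t$ be the number of eigenvalues in $(-\infty,t]$.

\begin{prop}\label{prop_count}
Let $t\in[a,b]$ and $\kappa=n^{-2/3}+\min(t-a,b-t)$. Then
\[
\|\Ncal_t-nF(t)\|_p^2\lesssim1+\log(n\kappa^{3/2}).
\]
\end{prop}

\begin{proof}
Let $y_0=1/(n\sqrt\kappa)$, which is the order of the eigenvalue spacing near $t$, and let $z_0=t+\ii y_0$. Note that $y_0\le\kappa$ and $\min(t-a,b-t)+y_0\asymp\kappa$. For $z=t+\ii y$ with $y\ge y_0$, it follows that
\[
|z|\asymp1+y,\qquad |r|^2\asymp(\kappa+y)(1+y),\qquad \frac{\eps}{|r|}\lesssim\frac{y_0}y\le1 .
\]
So Lemma \ref{lem_Q} gives $\|Q\|_p\lesssim\eps|r|$. Since $t\in[a,b]$, the argument of $r$ lies in $[\frac\pi4,\frac{3\pi}4]$, and $|w+r|\ge\Im r\ge|r|/\sqrt2$. Thus, for every $p$,
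\begin{equation}\label{local}
\|w-r\|_p\lesssim\eps,\qquad \|s-s_\mu\|_p\lesssim\frac1{ny},\qquad \|w(z_0)\|_p\lesssim\sqrt\kappa .
\end{equation}

We replace the counting function by the bounded smooth statistic
\[
\Theta=n\int_{y_0}^\infty\Re(s-s_\mu)(t+\ii y)\,dy=\sum_i\arctan\frac{\lambda_i-t}{y_0}-n\int\arctan\frac{x-t}{y_0}\,d\mu(x).
\]
For real $u$,
\[
\frac\pi2-\pi\ind_{u\le0}=\arctan u+\frac u{1+u^2}+O\Big(\frac1{1+u^2}\Big).
\]
Put $u=(x-t)/y_0$ and integrate against $n(L_{m,n}-\mu)$. This gives
\[
\big|\pi(nF(t)-\Ncal_t)-\Theta\big|\lesssim ny_0\big(|s-s_\mu|+\Im s_\mu\big)(z_0).
\]
The right side is $O(1)$ in $L^p$, by \eqref{local} and because $\Im s_\mu(z_0)\lesssim|r(z_0)|+y_0\lesssim\sqrt\kappa$. It remains to bound $\Theta$.

Take $f=\Theta^{p-1}$ in \eqref{loop} and divide by $r$. Using $Q=4zr(s-s_\mu)+(w-r)^2$, we get
\begin{equation}\label{second}
\E\big[\Theta^{p-1}\,n(s-s_\mu)\big]=\E\big[\Theta^{p-1}(J_1+J_2)\big]+\E\big[\Theta^{p-2}J_3\big],
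\end{equation}
where, with $c_\beta=\frac12-\frac1\beta$,
\begin{gather*}
J_1=c_\beta\Big(\frac{w'}w-\frac1r\Big),\qquad J_2=c_\beta\frac{w'(w-r)}{wr}-\frac{n(w-r)^2}{4zr},\\
J_3=\frac{2(p-1)}{\beta nr}\sum_i\frac{\lambda_i\,\partial_i\Theta}{\lambda_i-z}.
\end{gather*}

The term $J_1$ is $c_\beta$ times the derivative of $\log w-\log(z-1-\rho+r)$. The integral of $\Re J_1$ in $y$ is therefore a multiple of the change in $\arg w-\arg(z-1-\rho+r)$. Both arguments stay in $(0,\pi)$, so this integral is $O(1)$ over any interval, deterministically.

For $J_2$, \eqref{imw} gives $|w'/w|\le1/y$. By \eqref{local}, $\|J_2\|_p\lesssim\eps/(y|r|)\lesssim y_0/y^2$, whose integral over $[y_0,\infty)$ is $1$.

For $J_3$, note that $\partial_i\Theta=y_0|\lambda_i-z_0|^{-2}\ge0$ and $\sum_i\lambda_i\partial_i\Theta\le n\Im w(z_0)$. Hence $|J_3|\lesssim\Im w(z_0)/(y|r|)$, and
\[
\int_{y_0}^\infty\|J_3\|_p\,dy\lesssim\int_{y_0}^\infty\frac{\sqrt\kappa\,dy}{y\sqrt{\kappa+y}}\lesssim1+\log\frac\kappa{y_0}=1+\log(n\kappa^{3/2}).
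\]

Now integrate the real part of \eqref{second} over $y\in[y_0,y_1]$ and let $y_1\to\infty$. By bounded convergence the left side tends to $\E[\Theta^p]$. H\"older's inequality gives
\[
\|\Theta\|_p^2\lesssim\|\Theta\|_p+1+\log(n\kappa^{3/2}),
\]
which proves the proposition.
\end{proof}

\subsection{Beyond the edges of the spectrum}

\begin{prop}\label{prop_edge}
Let $\Delta=\min\big(h,\max_i\dist(\lambda_i,[a,b])\big)$. Then $\|\Delta\|_p\lesssim n^{-2/3}$.
\end{prop}

\begin{proof}
Let $t>0$ be at distance $d\ge n^{-2/3}$ from $[a,b]$, and take $y=n^{-2/3}\min(t,1)$. Then
\[
\eps\asymp n^{-1/3}(1+t),\qquad |r|^2\ge(t-a)(t-b)\gtrsim\min(d,1)(1+t)^2 .
\]
Since $\Re(r^2)=(t-a)(t-b)-y^2\ge0$, we have $|r|\le\sqrt2\,|\Re r|$. It follows that
\[
|r|\Im r\le|\Im(r^2)|=y\,|2t-a-b|\lesssim\eps^2 .
\]
Lemma \ref{lem_Q} and \eqref{stab} now give $\|\Im w\|_p\lesssim\eps^2/|r|$ for every $p$. On the other hand, by \eqref{imw}, an eigenvalue in $[t,t+y]$ forces $\Im w\ge t/(ny)\ge\eps/2$. By Markov's inequality, for every $q\ge1$,
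\begin{equation}\label{interval}
\P\big(\text{some }\lambda_i\in[t,t+y]\big)\lesssim(\eps/|r|)^{2q}\lesssim\big(n^{2/3}\min(d,1)\big)^{-q}.
\end{equation}

Let $D=p+2$ and $q=3D$. We have $\E\sum_i\lambda_i=m$, and the identity $\int\sum_i\partial_iP=0$ gives $\E\sum_i\lambda_i^{-1}=n^2/(m-n+1-2/\beta)\lesssim n$. So all eigenvalues lie in $[n^{-D},n^D]$, except with probability $O(n^{1-D})$. Cover this range by $O(n^{D+1})$ consecutive intervals $[t,t+n^{-2/3}\min(t,1)]$. Those with $d\le h$ have length of order $n^{-2/3}$. Summing \eqref{interval} separately over $d\le h$ and $d>h$, we find for $2\le u\le hn^{2/3}$ that
\[
\P\big(\Delta\ge un^{-2/3}\big)\lesssim u^{1-q}+n^{D+1-2q/3}+n^{1-D}\lesssim u^{-p-1}.
\]
For larger $u$ the probability is zero. Integrating in $u$ completes the proof.
\end{proof}

\subsection{Individual eigenvalues}

The density of $\mu$ at $t\in[a,b]$ is of order $\min(t-a,b-t)^{1/2}$. Consequently
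\[
n\min(\gamma_x-a,b-\gamma_x)^{3/2}\asymp\min(x,n-x),\qquad \frac{d\gamma_x}{dx}\asymp n^{-2/3}\min(x,n-x)^{-1/3}.
\]
It follows that
\begin{equation}\label{quant}
|\gamma_x-\gamma_j|\lesssim n^{-2/3}\jh^{-1/3}\big(1+|x-j|\big)\qquad(0\le x\le n).
\end{equation}
Indeed, if $1+|x-j|\le\jh/2$, the derivative is $O(n^{-2/3}\jh^{-1/3})$ between $j$ and $x$. Otherwise use $|\gamma_x-\gamma_j|\lesssim n^{-2/3}|x-j|^{2/3}$.

\begin{proof}[Proof of Theorem \ref{thm_gauss}]
Let $x=nF(\lambda_j)$ and $I=1+|x-j|$, and let $u>0$. If $x>j+u$, then $\Ncal_{\gamma_{j+u}}<j$. If $x<j-u$, then $\Ncal_{\gamma_{j-u}}\ge j$. In both cases the counting function differs from $nF$ by at least $u$. Proposition \ref{prop_count} gives, for every $q$,
\[
\P\big(|x-j|>u\big)\lesssim\Big(\frac{\log(1+\jh+u)}{u^2}\Big)^q .
\]
For $u=v\sqrt{\log(1+\jh)}$ with $v\ge1$, this is $O(v^{-q})$. Hence $\|I\|_{2p}\lesssim\sqrt{\log(1+\jh)}$.

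If $\lambda_j\in[a,b]$, then $\lambda_j=\gamma_x$. Otherwise $\gamma_x$ is the endpoint of $[a,b]$ nearest to $\lambda_j$, and $I\ge\jh$. In either case \eqref{quant} gives
\[
Z_j\lesssim n^{-2/3}\jh^{-1/3}\,I\,\big(1+n^{2/3}\Delta\big).
\]
The Cauchy-Schwarz inequality and Proposition \ref{prop_edge} finish the proof.
\end{proof}

\section{Extension to families of covariance matrices}\label{sec_general}

From now on $X$ is any matrix with independent entries satisfying \eqref{hyp}. Quantities built from $G$ carry a superscript $G$. We enlarge the $M_q$ so that $G$ also satisfies \eqref{hyp}.

\subsection{A replacement lemma}

For a function of an $m\times n$ matrix, $\partial^k$ denotes any partial derivative of order $k$ in the real coordinates of a single entry. Put $\tau=n^{-9/20}$, so that $mn\tau^5\lesssim n^{-1/4}$.

\begin{lem}\label{lem_swap}
Let $\Phi$ be a smooth function from $m\times n$ matrices to $[0,1]$ such that $|\partial^k\Phi|\lesssim\tau^k$ everywhere, for $1\le k\le5$. Then, for every $D>0$,
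\[
\P\big(\Phi(X)=1\big)\le2\,\P\big(\Phi(G)>0\big)+O(n^{-D}).
\]
\end{lem}

\begin{proof}
Take $X$ and $G$ independent, and pass from $G$ to $X$ by replacing one entry at a time. For an integer $l\ge0$, let $e_l$ be the largest value of $\E[\Phi^l]$ among the $mn+1$ matrices so obtained, with $e_0=1$.

Consider one replacement, and write $\Phi_x$ for the value of $\Phi$ when the entry concerned equals $x$. Expand $\Phi_x^{l+5}$ to order four at $x=0$. By independence and \eqref{hyp}, the Taylor polynomial has the same expectation for the old and the new entry. We have $|\partial^5(\Phi^{l+5})|\lesssim\tau^5\Phi^l$, and $\Phi_x$ is $O(\tau)$-Lipschitz in $x$. So the remainder is
\[
O\big(\tau^5|x|^5(\Phi_0^l+\tau^l|x|^l)\big).
\]
For either choice of the entry $x$, the variable $\Phi_0$ is independent of $x$, and $\E[\Phi_0^l]\lesssim\E[\Phi_x^l]+\tau^l\le e_l+\tau^l$. Summing over the $mn$ replacements gives
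\[
e_{l+5}\le\P\big(\Phi(G)>0\big)+C_l\,n^{-1/4}(e_l+\tau^l).
\]
By induction, $e_{5l}\le\big(1+O(n^{-1/4})\big)\P(\Phi(G)>0)+O(n^{-l/4})$ for each fixed $l$. Since $\P(\Phi(X)=1)\le e_{5l}$, it suffices to take $l\ge4D$. Bounded values of $n$ are absorbed in the error term.
\end{proof}

\subsection{Comparison with Gaussian matrices}

Let $Y=X/\sqrt n$. Let $v_i$ be orthonormal eigenvectors of $S=Y^*Y$, and put $\xi_i=(v_i,Yv_i)\in\mathbb C^{n+m}$. The $\xi_i$ are orthogonal and $|\xi_i|^2=1+\lambda_i$. For non-real $z$, block inversion gives
\begin{equation}\label{R}
H(z)=\begin{pmatrix}-zI_n&Y^*\\Y&-I_m\end{pmatrix},\qquad
R(z)=H(z)^{-1}=\sum_i\frac{\xi_i\xi_i^*}{\lambda_i-z}-\begin{pmatrix}0&0\\0&I_m\end{pmatrix}.
\end{equation}

\begin{lem}\label{lem_R}
If $X=G$ and $t\in[a/2,b+1]$, then $\|R_{\ell\ell'}(t+\ii/n)\|_p\lesssim\log n$ for all $\ell,\ell'$.
\end{lem}

\begin{proof}
The law of $G$ is invariant under left and right multiplication by orthogonal (in the complex case, unitary) matrices. We may therefore assume that, given the eigenvalues, each of the vectors $v_i$ and $Yv_i/\sqrt{\lambda_i}$ is uniform on a unit sphere. The conditional $L^p$ norm of $|\xi_i(\ell)\xi_i(\ell')|$ is then $O((1+\lambda_i)/n)$. For $z=t+\ii y$ with $1/n\le y\le1$, Minkowski's inequality gives
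\[
\|R'_{\ell\ell'}(z)\|_p\lesssim\Big\|\frac1n\sum_i\frac{1+\lambda_i}{|\lambda_i-z|^2}\Big\|_p\lesssim\frac{\|\Im w\|_p}y\lesssim\frac1y .
\]
The second step uses \eqref{imw} and $t\ge a/2$. The third uses $w^2=r^2+Q$ and Lemma \ref{lem_Q}, where now $\eps,|r|\lesssim1$. By \eqref{R}, the operator norm of $R(t+\ii)$ is $O(1)$. Integrating in $y$ proves the lemma.
\end{proof}

The next proposition takes the place of both the rigidity theorem and the Four Moment Theorem.

\begin{prop}\label{prop_compare}
For $t\in[a/2,b+1]$, $1\le j\le n$ and $D>0$,
\begin{align*}
\P\big(\lambda_j\ge t+\tfrac1n\big)&\le2\,\P\big(\lambda_j^G>t\big)+O(n^{-D}),\\
\P\big(\lambda_j\le t\big)&\le2\,\P\big(\lambda_j^G<t+\tfrac1n\big)+O(n^{-D}).
\end{align*}
\end{prop}

\begin{proof}
Fix a smooth $\varphi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Let $z_0=t+\ii/n$ and $N=n^{3/100}$. Define two smooth functions of the matrix by
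\[
T=\Tr\varphi\big(n(S-t)\big),\qquad V=\sum_{\ell,\ell'}\big|R_{\ell\ell'}(z_0)/N\big|^{100}.
\]
We first prove the deterministic bound
\begin{equation}\label{deriv}
|\partial^kV|+|\partial^kT|\lesssim\tau^k\qquad\text{on }\{V\le2\},\quad1\le k\le5 .
\end{equation}

Let $\Gamma(z)=\max_{\ell,\ell'}|R_{\ell\ell'}(z)|$, so that $\Gamma(z_0)\le2N$ when $V\le2$. The matrix $\partial H$ is constant, with two nonzero entries of modulus $n^{-1/2}$. Iterating $\partial R=-R(\partial H)R$ gives $|\partial^kR_{\ell\ell'}|\lesssim n^{-k/2}\Gamma^{k+1}$. By the product rule and H\"older's inequality,
\[
|\partial^kV|\lesssim\Big(\frac N{\sqrt n}\Big)^k\sum_{\ell,\ell'}\big|R_{\ell\ell'}(z_0)/N\big|^{100-k}\lesssim\Big(\frac N{\sqrt n}\Big)^k n^{2k/100}=\tau^k .
\]

For $T$ we use the Helffer-Sj\"ostrand representation
\[
\varphi'(x)=\int_{\mathbb C}\frac{\omega(\zeta)}{x-\zeta}\,d^2\zeta\qquad(x\in\mathbb R),
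\]
where $\omega$ is supported in $\{|\Re\zeta|,|\Im\zeta|\le1\}$ and $|\omega(\zeta)|\lesssim|\Im\zeta|^5$. This is the Cauchy-Pompeiu formula for the function $\chi(y)\sum_{k=0}^5\varphi^{(k+1)}(x)(\ii y)^k/k!$ of $x+\ii y$, with $\chi$ smooth, supported in $[-1,1]$ and equal to $1$ near $0$. Writing $z=t+\zeta/n$, we get
\[
\partial T=\int\omega(\zeta)\Tr\big((S-z)^{-1}\partial S\big)\,d^2\zeta=\int\omega(\zeta)\Tr\big(R(z)\,\partial H\big)\,d^2\zeta .
\]
Hence $|\partial^kT|\lesssim n^{-k/2}\int|\omega(\zeta)|\,\Gamma(z)^k\,d^2\zeta$. On the support of $\omega$ we have $|z-z_0|\le3/n$, and so $|\lambda_i-z_0|\le4|\lambda_i-z|/|\Im\zeta|$. By \eqref{R} and the Cauchy-Schwarz inequality,
\[
|R_{\ell\ell'}(z)-R_{\ell\ell'}(z_0)|\le\frac{12}{n|\Im\zeta|}\sum_i\frac{|\xi_i(\ell)\xi_i(\ell')|}{|\lambda_i-z_0|^2}\le\frac{12}{|\Im\zeta|}\max_\ell\Im R_{\ell\ell}(z_0).
\]
Thus $\Gamma(z)\lesssim N/|\Im\zeta|$ and $|\partial^kT|\lesssim(N/\sqrt n)^k\le\tau^k$. This proves \eqref{deriv}.

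The number $T$ lies between $\#\{i:\lambda_i\ge t+\frac1n\}$ and $\#\{i:\lambda_i>t\}$. Therefore $\Psi=\varphi(T-n+j)$ satisfies
\[
\ind_{\lambda_j\ge t+1/n}\le\Psi\le\ind_{\lambda_j>t}.
\]
Define
\[
\Phi=1-(1-\Psi)\big(1-\varphi(V-1)\big).
\]
This function equals $1$ on $\{V\ge2\}$. By \eqref{deriv}, it satisfies the hypothesis of Lemma \ref{lem_swap} everywhere. Moreover $\Psi=1$ implies $\Phi=1$, while $\Phi>0$ implies $\Psi>0$ or $V>1$. So
\[
\P\big(\lambda_j\ge t+\tfrac1n\big)\le2\,\P\big(\lambda_j^G>t\big)+2\,\P\big(V^G>1\big)+O(n^{-D}).
\]
Lemma \ref{lem_R} gives $\|V^G\|_p\lesssim n^{-1}(\log n)^{100}$ for every $p$, so $\P(V^G>1)\lesssim n^{-D}$. This proves the first inequality. The same argument with $1-\Psi$ in place of $\Psi$ proves the second.
\end{proof}

\subsection{Variance bounds}

\begin{proof}[Proof of Theorem \ref{thm_main}]
For $1/n\le u\le h$, apply the first inequality of Proposition \ref{prop_compare} at $t=\gamma_j+u-1/n$ and the second at $t=\gamma_j-u$. For every $D$ this gives
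\begin{equation}\label{tails}
\P\big(|\lambda_j-\gamma_j|\ge u\big)\le2\,\P\big(Z_j^G+\tfrac1n>u\big)+O(n^{-D}).
\end{equation}
The inequality is trivial for $u<1/n$. Integrating it against $pu^{p-1}du$ on $[0,h]$ yields
\[
\E[Z_j^p]\le2\,\E\big[(Z_j^G+\tfrac1n)^p\big]+O(n^{-D}).
\]

It remains to remove the truncation. Since $\sigma_j\lesssim n^{-2/3}$, Theorem \ref{thm_gauss} and \eqref{tails} at $u=h$ show that $\P(|\lambda_j-\gamma_j|\ge h)\lesssim n^{-D}$ for every $D$. By \eqref{crude} and the Cauchy-Schwarz inequality, this event contributes $O(n^{p-D/2})$ to $\E|\lambda_j-\gamma_j|^p$. Taking $D=4p+2$, we conclude that
\[
\E|\lambda_j-\gamma_j|^p\le2\,\E\big[(Z_j^G+\tfrac1n)^p\big]+O(n^{-p-1}).
\]
As $\sigma_j\gtrsim1/n$, Theorem \ref{thm_gauss} bounds the right side by a constant times $\sigma_j^p$. The $M_q$ enter only through the last term, which is at most $\sigma_j^p$ for large $n$. This proves Theorem \ref{thm_main}, and with it Theorem \ref{thm_D}.
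\end{proof}

\section{Convergence rate to the Marchenko-Pastur law}\label{sec_W}

The quantity $W_2^2(L_{m,n},\mu)$ is the least mean squared displacement among couplings of the two measures.

\begin{proof}[Proof of Corollary \ref{cor_W}]
Couple the atom at $\lambda_j$ with the restriction of $\mu$ to $[\gamma_{j-1},\gamma_j]$. By Theorem \ref{thm_main} and \eqref{quant},
\[
\E\big[W_2^2(L_{m,n},\mu)\big]\le\frac1n\sum_{j=1}^n\int_{j-1}^j\E\big[(\lambda_j-\gamma_x)^2\big]\,dx\lesssim\frac1n\sum_{j=1}^n\sigma_j^2\lesssim\frac{\log n}{n^2},
\]
where the last step uses $\sum_j\jh^{-2/3}\lesssim n^{1/3}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BL} L. Benigni, P. Lopatto, Optimal delocalization for generalized Wigner matrices, arXiv:2007.09585.

\bibitem{BLZ} P. Bourgade, P. Lopatto, O. Zeitouni, Optimal rigidity and maximum of the characteristic polynomial of Wigner matrices, arXiv:2312.13335.

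\bibitem{BMP} P. Bourgade, K. Mody, M. Pain, Optimal local law and central limit theorem for $\beta$-ensembles, \emph{Comm. Math. Phys.} 390 (2022), arXiv:2103.06841.

\bibitem{Da12} S. Dallaporta, Eigenvalue variance bounds for Wigner and covariance random matrices, arXiv:1203.1597.

\bibitem{Da13} S. Dallaporta, Eigenvalue variance bounds for covariance matrices, arXiv:1309.6265.

\bibitem{EX} L. Erd\H{o}s, Y. Xu, Small deviation estimates for the largest eigenvalue of Wigner matrices, arXiv:2112.12093.

\bibitem{EYY} L. Erd\H{o}s, H.-T. Yau, J. Yin, Rigidity of eigenvalues of generalized Wigner matrices, \emph{Adv. Math.} 229 (2012), arXiv:1007.4652.

\bibitem{Fo} P. Forrester, \emph{Log-Gases and Random Matrices}, Princeton University Press, 2010.

\bibitem{FR} P. Forrester, E. Rains, Interrelationships between orthogonal, unitary and symplectic matrix ensembles, in \emph{Random Matrix Models and Their Applications}, Cambridge University Press, 2001.

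\bibitem{GT} F. G\"otze, A. Tikhomirov, The rate of convergence for spectra of GUE and LUE matrix ensembles, \emph{Cent. Eur. J. Math.} 3 (2005).

\bibitem{Jo} K. Johansson, On fluctuations of eigenvalues of random Hermitian matrices, \emph{Duke Math. J.} 91 (1998).

\bibitem{KY} A. Knowles, J. Yin, Anisotropic local laws for random matrices, \emph{Probab. Theory Related Fields} 169 (2017), arXiv:1410.3516.

\bibitem{LR} M. Ledoux, B. Rider, Small deviations for beta ensembles, \emph{Electron. J. Probab.} 15 (2010), arXiv:0912.5040.

\bibitem{LS} J. O. Lee, K. Schnelli, Local law and Tracy-Widom limit for sparse random matrices, \emph{Probab. Theory Related Fields} 171 (2018).

\bibitem{NV} J. Najnudel, B. Vir\'ag, Uniform point variance bounds in classical beta ensembles, arXiv:1904.00858.

\bibitem{PY} N. Pillai, J. Yin, Universality of covariance matrices, \emph{Ann. Appl. Probab.} 24 (2014), arXiv:1110.2501.

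\bibitem{Su} Z. Su, Gaussian fluctuations in complex sample covariance matrices, \emph{Electron. J. Probab.} 11 (2006).

\bibitem{TV12} T. Tao, V. Vu, Random covariance matrices: universality of local statistics of eigenvalues, \emph{Ann. Probab.} 40 (2012).

\bibitem{TV13} T. Tao, V. Vu, Random matrices: sharp concentration of eigenvalues, arXiv:1201.4789.

\bibitem{Wa} K. Wang, Random covariance matrices: universality of local statistics of eigenvalues up to the edge, arXiv:1104.4832.

\end{thebibliography}

\end{document}
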